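# Rank-one matrix estimation: exact lifetime of the analytic solution of gradient descent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodin and Macris found explicit formulas for the overlap and the cost along spherical gradient descent in the spiked Wigner model. Their theorem concerns fixed times and noise with finite moments of all orders. We determine for which noise, and for how long, these formulas hold. For centered noise entries $\zeta$ of unit variance, they hold at fixed times if and only if $s^4\,\mathbb P(|\zeta|>s)=o(\ln^4 s)$. This condition allows the norm of the normalized noise matrix to diverge. They hold uniformly over all times if and only if $s^4\,\mathbb P(|\zeta|>s)\to0$. When all moments of order less than four are finite, the dynamics follows the formulas up to an explicit random time, set by the largest noise entry, after which the overlap is close to zero. At the boundary of the first condition this time has a Weibull limit law.

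## 1 Introduction

Few learning problems allow the trajectory of gradient descent to be written in closed form. Rank-one matrix estimation is one of them, as shown by Bodin and Macris [BM]. This paper identifies the range of validity of their solution.

Let $\theta^*,\theta_0\in\mathbb R^n$ be deterministic vectors of norm $\sqrt n$, with $n^{-1}\langle\theta^*,\theta_0\rangle=\alpha$ fixed. For a fixed signal-to-noise ratio $\lambda>0$ one observes
$$Y=\theta^*\theta^{*T}+\sqrt{n/\lambda}\,\xi,$$
where $\xi$ is a symmetric noise matrix. The cost is
$$\mathcal H(\theta)=\frac1{2n^2}\Big(\|Y-\theta\theta^T\|_F^2-\|Y-\theta^*\theta^{*T}\|_F^2\Big).$$
In the time unit of the formulas of [BM], gradient descent on the sphere, started at $\theta_0$, reads
$$\frac{d\theta_\tau}{d\tau}=\frac1nY\theta_\tau-\frac1{n^2}\langle\theta_\tau,Y\theta_\tau\rangle\,\theta_\tau. \tag{1}$$
We follow the overlap $q(\tau)=n^{-1}\langle\theta^*,\theta_\tau\rangle$ and the cost $h(\tau)=\mathcal H(\theta_\tau)$. Theorems 1 and 2 of [BM] state that, if all moments of the noise are finite, then for each fixed $\tau$ these converge in probability to explicit limits $\bar q(\tau)$ and $\bar h(\tau)$.

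**Contribution:** Theorem 1 replaces the moment assumption by a necessary and sufficient tail condition. It also gives a necessary and sufficient condition for convergence uniformly on $[0,\infty)$. In particular, under the assumptions of [BM] and for $\alpha\ne0$, the convergence is uniform in time for every $\lambda$, including the critical value $\lambda=1$.

Theorem 2 computes, with its leading constant, the time at which the formulas stop being valid, and describes the dynamics afterwards. The noise need not be symmetric or have a density, and neither $\theta^*$ nor $\theta_0$ needs to be delocalized.

The mechanism is the following. A large noise entry creates a mode that grows faster than the signal. Its initial amplitude is only $n^{-1/2+o(1)}$, so it takes time to become visible. The main work is to bound this amplitude from below for an arbitrary $\theta_0$.

**Related Work:** Fixed-time limits for Langevin dynamics with Gaussian noise were obtained in [LSS], and finite-time universality for light-tailed disorder in [DG]. Mixing times are studied in [GGY]. The closest long-time result is that of Chen, Giapitzakis and Shen [CGS]. For sub-Gaussian noise and $\lambda>1$, they follow discrete Langevin and gradient iterations over polynomial times. Their results cover random starts and give error rates, which we do not consider. None of these works treats heavy tails.

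On the static side, $s^4\mathbb P(|\zeta|>s)\to0$ is the Lee–Yin criterion for Tracy–Widom fluctuations [LY]. For tail index below four, the largest entries govern the top eigenvalues [ABP]. When $s^4\mathbb P(|\zeta|>s)$ has a positive limit, Diaconu [D1, D2] showed that a normalized entry $L>1$ produces an eigenvalue near $L+1/L$, and Han [H] proved that its eigenvector is localized. Our function $\rho$ comes from these works. They do not give the overlap of such an eigenvector with a prescribed vector on the scale $n^{-1/2}$, which is what the dynamics depends on.

Several of our tools are borrowed. The linearization of (1) is classical for spherical spin glasses [CD, BDG], and the rank-one resolvent computation is as in [BN]. Conditioning on the positions of the large entries is used in [A, H]. Applying small-ball estimates to a row tested against a vector built from a minor, after excluding nearly sparse vectors, follows [RV, NTV].

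**Organization of the paper:** Section 2 states the results. Section 3 expresses the dynamics and its limit through spectral measures, and Section 4 gives the concentration results. Section 5 analyzes the growing mode and proves Theorems 1 and 2. The appendices prove the intermediate statements and Theorem 3.

Throughout, the entries $\xi_{ij}$, $i\le j$, are independent, and their laws do not depend on $n$. Those with $i<j$ are copies of a variable $\zeta$ with $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1$. The diagonal entries are identically distributed, centered and of finite variance. We set
$$H=\xi/\sqrt n,\qquad T(s)=\mathbb P(|\zeta|>s),\qquad L=\max_{i<j}|H_{ij}|.$$
Finite variance gives $\max_i|H_{ii}|=o_{\mathbb P}(1)$. A property holds *with high probability* (whp) *on an event* if the probability that the event occurs and the property fails tends to zero. Constants $C$ do not depend on $n$, and identity matrices are omitted.

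## 2 The analytic solution and its lifetime

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$ and $m_\lambda(\tau)=\int e^{s\tau/\sqrt\lambda}\mu_{\rm sc}(ds)$. The limits found in [BM] are
$$\bar q=\hat q/\sqrt{\hat p},\qquad \bar h=1-\tfrac12(\ln\hat p)',$$
where
$$\hat q(\tau)=\alpha e^{(1+1/\lambda)\tau}\Big[1-\frac1\lambda\int_0^\tau e^{-(1+1/\lambda)s}m_\lambda(s)\,ds\Big], \tag{2}$$
$$\hat p(\tau)=m_\lambda(2\tau)+2\alpha\int_0^\tau\hat q(s)m_\lambda(2\tau-s)\,ds+\int_0^\tau\!\!\int_0^\tau\hat q(s)\hat q(s')m_\lambda(2\tau-s-s')\,ds\,ds'. \tag{3}$$
We write $\mathrm{Err}(\tau)=|q(\tau)-\bar q(\tau)|+|h(\tau)-\bar h(\tau)|$.

### 2.1 Main results

**Theorem 1 (Optimal tail conditions).** *Let $\lambda>0$ and $\alpha\neq0$.*

*(a) The following are equivalent:*

- *(i) $s^4T(s)=o(\ln^4s)$ as $s\to\infty$;*
- *(ii) $\sup_{0\le\tau\le\tau_0}\mathrm{Err}(\tau)\to0$ in probability for every $\tau_0<\infty$;*
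- *(iii) for at least one $\tau>0$, either $q(\tau)\to\bar q(\tau)$ or $h(\tau)\to\bar h(\tau)$ in probability.*

*The implication (i)$\Rightarrow$(ii) also holds for $\alpha=0$.*

*(b) We have $\sup_{\tau\ge0}\mathrm{Err}(\tau)\to0$ in probability if and only if $s^4T(s)\to0$. If $\lambda>1$, this condition is already necessary for uniform convergence of the overlap.*

Define $\rho(s)=2$ for $0\le s\le1$ and $\rho(s)=s+1/s$ for $s\ge1$. The *lifetime* is
$$\tau_n=\frac{\sqrt\lambda\,\ln n}{2\big(\rho(L)-\rho(\sqrt\lambda)\big)_+}\in(0,\infty]. \tag{4}$$
The next theorem assumes that
$$\mathbb E|\zeta|^p<\infty\quad\text{for all }0<p<4. \tag{M}$$

**Theorem 2 (Time evolution before and after the lifetime).** *Assume (M), and let $\lambda>0$, $\alpha\ne0$, $\epsilon\in(0,1)$. The following holds whp on the event $|L-\max(1,\sqrt\lambda)|\ge\epsilon$.*

*(a) For all $0\le\tau<(1-\epsilon)\tau_n$, we have $\mathrm{Err}(\tau)\le\epsilon$.*

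*(b) If $\tau_n<\infty$, then for all $\tau\ge(1+\epsilon)\tau_n$,*
$$|q(\tau)|\le\epsilon,\qquad\Big|h(\tau)-1+\frac{\rho(L)}{\sqrt\lambda}\Big|\le\epsilon L .$$

Without (M) we can still bound the time of collapse from above, losing a factor of two relative to (4). This gives the necessity in Theorem 1(a).

**Theorem 3 (Collapse under a second moment only).** *Let $\lambda,\tau_0,\epsilon>0$, $\alpha\in[-1,1]$ and $c>\sqrt\lambda/\tau_0$. Then whp on the event $L\ge c\ln n$, we have $|q(\tau)|\le\epsilon$ and $h(\tau)\le-1/\epsilon$ for all $\tau\ge\tau_0$.*

### 2.2 Discussion

At the boundary of either tail condition, the limiting dynamics is random.

**Corollary 4.** *Let $\alpha\ne0$ and $0<c<\infty$.*

*(a) If $s^4T(s)/\ln^4s\to c$, then $q(\tau)$ converges in finite-dimensional distributions to $\bar q(\tau)\mathbf 1(\tau<\mathcal T)$, where*
$$\mathbb P(\mathcal T>\tau)=\exp\Big(-\frac{c\,\tau^4}{2\lambda^2}\Big).$$

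*(b) If $s^4T(s)\to c$, $\lambda>1$ and $0<\epsilon<\sqrt{1-1/\lambda}$, then*
$$\mathbb P\Big(\sup_{\tau\ge0}|q(\tau)-\bar q(\tau)|\le\epsilon\Big)\to\exp\Big(-\frac c{2\lambda^2}\Big).$$

If $s^4T(s)/\ln^4s\to\infty$, for instance when the tail is regularly varying of index below four, then $L/\ln n\to\infty$ in probability. Theorem 3 then gives $q(\tau)\to0$ for every $\tau>0$.

Between the two thresholds, early stopping decides whether the signal is recovered. Suppose that $\lambda>1$ and $1\ll s^4T(s)\ll\ln^4s$. Letting $n\to\infty$ and then $\tau\to\infty$ gives $|q|\to\sqrt{1-1/\lambda}$, as for Gaussian noise. In the opposite order the limit is zero, by Theorem 2(b).

## 3 Linear evolution and spectral measures

Put
$$\beta=\sqrt\lambda,\qquad x=\theta^*/\sqrt n,\qquad u=\theta_0/\sqrt n,\qquad A=H+\beta xx^T,\qquad\psi(t)=e^{tA}u .$$
Since $Y/n=A/\beta$, the solution of (1) is $\theta_{\beta t}=\sqrt n\,\psi(t)/\|\psi(t)\|$.

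For a symmetric matrix $M$, let $\Lambda_1(M)\ge\Lambda_2(M)\ge\cdots$ be its eigenvalues. Given vectors $x,u$ of norm at most one, define
$$Q_M(t)=\frac{\langle x,e^{tM}u\rangle}{\|e^{tM}u\|},\qquad E_M(t)=\frac d{dt}\ln\|e^{tM}u\|=\frac{\langle u,Me^{2tM}u\rangle}{\langle u,e^{2tM}u\rangle}.$$
Then
$$q(\beta t)=Q_A(t),\qquad h(\beta t)=1-\frac{E_A(t)}\beta+\frac{\langle x,Hx\rangle}\beta . \tag{5}$$
The last term does not depend on $t$ and has second moment $O(1/n)$.

The function $\ln\|e^{tM}u\|$ is convex, so $E_M$ is nondecreasing. It is bounded above by $\Lambda_1(M)$. Splitting the spectrum at any level $K$ gives, for $t\ge0$,
$$|Q_M(t)|\le\|\mathbf 1(M>K)x\|+\frac{e^{tK}}{\|e^{tM}u\|}. \tag{6}$$

Let $g(z)=\int(z-s)^{-1}\mu_{\rm sc}(ds)$. It satisfies $z=g+1/g$ and decreases on $[2,\infty)$. Hence
$$z-g(z)\ \text{ has slope at least }1\text{ on }[2,\infty)\text{ and equals }\max(1,s)\text{ at }z=\rho(s). \tag{7}$$
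By Stieltjes inversion, $g/(1-\beta g)$ is the transform of the probability measure
$$\nu(ds)=\frac{\mu_{\rm sc}(ds)}{1+\beta^2-\beta s}+(1-\beta^{-2})_+\,\delta_{\rho(\beta)}(ds).$$
Set $\mu=\alpha^2\nu+(1-\alpha^2)\mu_{\rm sc}$. If $\alpha\neq0$, the supports of both $\nu$ and $\mu$ have right endpoint $\rho(\beta)$.

**Proposition 5.** *We have $\hat q(\beta t)=\alpha\int e^{ts}\nu(ds)$ and $\hat p(\beta t)=\int e^{2ts}\mu(ds)$. In particular, $\bar q$ never vanishes when $\alpha\ne0$.*

*Proof.* On $L^2(\mu_{\rm sc};\mathbb R^2)$ let $\bar H$ be multiplication by $s$. Take the constant functions $\bar x=(1,0)$ and $\bar u=(\alpha,\sqrt{1-\alpha^2})$, and let $\bar A=\bar H+\beta\bar x\bar x^T$. The identity
$$(z-A)^{-1}=\mathcal R+\frac{\beta\,\mathcal Rxx^T\mathcal R}{1-\beta\langle x,\mathcal Rx\rangle},\qquad\mathcal R=(z-H)^{-1}, \tag{8}$$
also holds for the barred objects. It shows that the spectral measures of $\bar A$ in the pairs $(\bar x,\bar x)$, $(\bar x,\bar u)$ and $(\bar u,\bar u)$ are $\nu$, $\alpha\nu$ and $\mu$.

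With $g=g(\beta p)$, the Laplace transform of (2) at large $p$ is
$$\frac{\alpha(\beta-g)}{\beta p-\beta-1/\beta}=\frac{\alpha\beta g}{1-\beta g},$$
where we used $\beta p=g+1/g$. This proves the first formula. By Duhamel's formula,
$$e^{\tau\bar A/\beta}\bar u=e^{\tau\bar H/\beta}\bar u+\int_0^\tau\hat q(s)\,e^{(\tau-s)\bar H/\beta}\bar x\,ds .$$
The squared norm of the right side is (3), which proves the second formula. ∎

Thus $\bar q(\beta t)=Q_{\bar A}(t)$ and $\bar h(\beta t)=1-E_{\bar A}(t)/\beta$.

## 4 Concentration results

### 4.1 Spectral measures

Call a sequence of triples $(M,x,u)$ *admissible* if, for every bounded continuous $f$,
$$\langle x,f(M)x\rangle\to\int f\,d\nu,\qquad\langle x,f(M)u\rangle\to\alpha\int f\,d\nu,\qquad\langle u,f(M)u\rangle\to\int f\,d\mu$$
in probability. The following is proved in Appendix A and does not need (M).

**Proposition 6.** *The triple $(A,x,u)$ is admissible.*

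### 4.2 Concentration for all times

**Lemma 7.** *Let $(M,x,u)$ be deterministic and admissible, with $\sup_n\|M\|<\infty$.*

*(a) $Q_M\to Q_{\bar A}$ and $E_M\to E_{\bar A}$ uniformly on bounded intervals.*

*(b) Suppose that $\alpha\ne0$ and $\limsup\Lambda_1(M)\le\rho(\beta)$. If $\beta>1$, suppose also that $\limsup\Lambda_2(M)<\rho(\beta)$. Then the convergence is uniform on $[0,\infty)$.*

*Proof.* (a) The numerators and denominators converge pointwise. On bounded intervals they are uniformly Lipschitz, and the denominators are bounded below.

(b) For $t\ge t_0$, both $E_M(t)$ and $E_{\bar A}(t)$ lie between $E_{\bar A}(t_0)-o(1)$ and $\rho(\beta)+o(1)$. Since $E_{\bar A}(t_0)\to\rho(\beta)$ as $t_0\to\infty$, the claim for $E_M$ follows.

For the overlap, take $K<K'<\rho(\beta)$ and $P=\mathbf 1(M>K)$. Since $\mu((K',\infty))>0$, for all large $n$ and all $t\ge0$ we have
$$\frac{\|(1-P)e^{tM}u\|}{\|e^{tM}u\|}\le Ce^{-t(K'-K)}. \tag{9}$$

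If $\beta\le1$, then $\|Px\|^2\to\nu((K,2])$, which is arbitrarily small for $K$ close to $2$. So $Q_M(t)$ is small for all large $n$ and $t$.

If $\beta>1$, take $K>\max(2,\limsup\Lambda_2(M))$. For large $n$ the projection $P$ has rank one, so
$$\frac{\langle x,Pe^{tM}u\rangle}{\|Pe^{tM}u\|}=\frac{\langle x,Pu\rangle}{\|Pu\|}\to\operatorname{sign}(\alpha)\sqrt{1-\beta^{-2}} .$$
By (9), $Q_M(t)$ is close to this value for all large $n$ and $t$.

In both cases the same estimates apply to $\bar A$, and part (a) completes the proof. ∎

By passing to almost surely convergent subsequences, the lemma also applies to random triples, on any sequence of events where its hypotheses hold in probability.

### 4.3 Removing the large entries

Assume (M) and fix $0<\delta\le1/100$. Call a pair $\{i,j\}$, $i\ne j$, *large* if $|\xi_{ij}|>n^{1/2-\delta}$. Let $I$ be the union of the large pairs. Decompose along $I^c$ and $I$:
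$$A=\begin{pmatrix}B&X\\X^T&S\end{pmatrix},\qquad x=(x',x_I),\qquad u=(u',u_I),\qquad B=W+\beta x'x'^T .$$
Let $S_0$ be the $I\times I$ matrix equal to $H_{ij}$ on large pairs and to zero elsewhere. Let $\mathcal G$ be the $\sigma$-field generated by the set of large pairs and by the entries of $\xi$ in the two diagonal blocks. Then $B$, $S$ and $L$ are $\mathcal G$-measurable. Put $g_n(z)=n^{-1}\operatorname{Tr}(z-B)^{-1}$.

**Proposition 8.**

*(a) Whp the large pairs are disjoint, so that $\|S_0\|\le L$, and*
$$|I|\le n^{5\delta},\qquad L\le n^\delta,\qquad\|x_I\|^2+\|u_I\|^2\le n^{5\delta-1},\qquad\|S-S_0\|\le n^{-1/4}.$$

*(b) On the event in (a), every $\mathcal G$-measurable vector $y$ satisfies $\mathbb E[\|X^Ty\|^2\mid\mathcal G]\le Cn^{5\delta-1}\|y\|^2$.*

*(c) If $F$ is real symmetric and $\mathcal G$-measurable, with $\|F\|\le C$, then whp $\|X^TFX-n^{-1}\operatorname{Tr}F\|\le n^{-1/4}$. In particular $\|X\|\le2$ whp.*

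*(d) The triple $(B,x',u')$ is admissible, and*
$$\Lambda_2(B)\le\|W\|\le2+o_{\mathbb P}(1),\qquad\Lambda_1(B)\le\rho(\beta)+o_{\mathbb P}(1).$$
*For each $\kappa>0$, $g_n\to g$ uniformly on $[\rho(\beta)+\kappa,\infty)$, in probability.*

The proof is in Appendix B. It also covers $\beta=0$, with $\nu=\mu_{\rm sc}$.

## 5 The growing mode and the overlap

We compare $\psi(t)$ with $\varphi(t)=(e^{tB}u',0)$. The vector $\varphi/\|\varphi\|$ has overlap $Q_B$ with $x$, and its Rayleigh quotient for $A$ is $E_B$. Therefore
$$|Q_A-Q_B|+|E_A-E_B|\le(2+4\|A\|)\frac{\|\psi-\varphi\|}{\|\varphi\|}. \tag{10}$$

### 5.1 Upper bound

**Proposition 9.** *Assume (M), fix $\kappa>0$ and put $z=\rho(\max(L,\beta))+\kappa$. Whp,*
$$\Lambda_1(A)\le z,\qquad\Lambda_2(A)\le\rho(L)+\kappa,\qquad\|A\|\le L+C,$$
*and*
$$\|\psi(t)-\varphi(t)\|\le n^{-1/2+3\delta}e^{tz}\quad\text{for all }t\ge0. \tag{11}$$

*Proof.* We work on the $\mathcal G$-measurable event where Proposition 8(a) holds and $\Lambda_1(B)\le\rho(\beta)+\kappa/2$. There $F=(z-B)^{-1}$ is positive, with norm at most $2/\kappa$. By Proposition 8 and (7), the Schur complement satisfies
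$$z-S-X^TFX\ \ge\ z-g(z)-L-o_{\mathbb P}(1)\ \ge\ \kappa-o_{\mathbb P}(1).$$
So $z-A$ is positive definite whp. The same argument with $\beta=0$, together with interlacing, gives $\Lambda_2(A)\le\Lambda_1(H)\le\rho(L)+\kappa$. Also $\|A\|\le\|B\|+\|X\|+\|S\|\le L+C$.

The difference $\psi-\varphi$ starts at $(0,u_I)$ and solves
$$(\psi-\varphi)'=A(\psi-\varphi)+(0,X^Te^{tB}u').$$
Hence
$$\|\psi(t)-\varphi(t)\|\le e^{tz}\Big(\|u_I\|+\int_0^\infty e^{-sz}\|X^Te^{sB}u'\|\,ds\Big).$$
By Proposition 8(a,b), the conditional expectation of the bracket given $\mathcal G$ is $O(n^{-1/2+5\delta/2})$. Markov's inequality gives (11). ∎

### 5.2 Lower bound

The next lemma shows that the initial condition excites the growing mode. It is proved in Appendix C.

**Lemma 10.** *Assume (M). Suppose that on some $\mathcal G$-measurable event we are given $\mathcal G$-measurable $z\in(\Lambda_1(B),2n^\delta]$ and $a=(e_i\pm e_j)/\sqrt2$, with $i\ne j$ in $I$. Then whp on this event,*
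$$\big|\langle a,u_I\rangle+\langle Xa,(z-B)^{-1}u'\rangle\big|\ge n^{-1/2-4\delta}.$$

Write $\beta_+=\max(1,\beta)$. On the event $L\ge\beta_++\epsilon$, define
$$\Delta=\rho(L)-\rho(\beta),\qquad t_*=\frac{\ln n}{2\Delta}=\frac{\tau_n}\beta,\qquad\kappa=\delta\big(\rho(\beta_++\epsilon)-\rho(\beta)\big).$$
Then $\kappa$ is a positive constant, $\kappa\le\delta\Delta$, and
$$e^{\kappa t}\le n^\delta\quad\text{for }t\le2t_*. \tag{12}$$

**Proposition 11.** *Assume (M). Whp on the event $L\ge\beta_++\epsilon$,*
$$\|\psi(t)\|\ge n^{-1/2-6\delta}e^{t\rho(L)}\quad\text{for all }0\le t\le2t_*.$$

*Proof.* We construct an approximate eigenvector whose error is supported on $I$, where $\psi$ is small. No gap between the outlying eigenvalues is needed.

We have $\rho(L)-\kappa\ge\rho(\beta)+\kappa$. By (7) and Proposition 8(d), whp the increasing function $z-g_n(z)$ takes the value $L$ at a unique point $z_*$ with $|z_*-\rho(L)|\le\kappa$. This point is $\mathcal G$-measurable, and $z_*\le2n^\delta$ whp.

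Let $\{i,j\}$ be the first pair, in a fixed order, with $|H_{ij}|=L$. This pair is large. Set
$$a=\frac{e_i+\operatorname{sign}(H_{ij})e_j}{\sqrt2},\qquad F=(z_*-B)^{-1},\qquad v=(FXa,\ a).$$
Then $S_0a=La$, and $\|v\|\le C$ whp. Block multiplication gives $(A-z_*)v=(0,d)$, where
$$d=(S-S_0)a+\big(X^TFX-g_n(z_*)\big)a .$$
By Proposition 8, $\|d\|\le2n^{-1/4}$ whp.

The function $f(t)=\langle v,\psi(t)\rangle$ solves $f'=z_*f+\langle d,\psi_I\rangle$. Since $\varphi_I=0$, (11) and (12) give
$$\|\psi_I(t)\|\le n^{-1/2+5\delta}e^{tz_*}\quad\text{for }t\le2t_* .$$
As $t_*=O(\ln n)$, on this interval
$$|e^{-tz_*}f(t)-f(0)|\le4t_*\,n^{-3/4+5\delta}=o(n^{-1/2-4\delta}).$$
Lemma 10 says that $|f(0)|\ge n^{-1/2-4\delta}$ whp. Using (12) again,
$$C\|\psi(t)\|\ge|f(t)|\ge\tfrac12n^{-1/2-5\delta}e^{t\rho(L)},$$
which proves the claim. ∎

### 5.3 Proof of Theorem 2

Take $\delta=\epsilon^2\min(1,\beta)/100$.

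*A) The case $L\le\beta_+-\epsilon$.* Here $\tau_n=\infty$. By Proposition 9, $\|A\|\le C$ whp and $\Lambda_1(A)\le\rho(\beta)+o_{\mathbb P}(1)$. If $\beta>1$, then also $\Lambda_2(A)\le\rho(\beta-\epsilon)+o_{\mathbb P}(1)$, and $\rho(\beta-\epsilon)<\rho(\beta)$. Proposition 6, Lemma 7(b) and (5) give the claim.

*B) The case $L\ge\beta_++\epsilon$, before the lifetime.* The triple $(B,x',u')$ is admissible, and $\mu((\rho(\beta)-\kappa,\infty))>0$. Together with Proposition 8(d), (11) and (12), this shows that whp, for all $t\le2t_*$,
$$n^{-2\delta}e^{t\rho(\beta)}\le\|\varphi(t)\|\le n^\delta e^{t\rho(\beta)},\qquad\|\psi(t)-\varphi(t)\|\le n^{-1/2+4\delta}e^{t\rho(L)}. \tag{13}$$
For $t\le(1-\epsilon)t_*$ we have $e^{t\Delta}\le n^{(1-\epsilon)/2}$. Since $\|A\|\le2n^\delta$, the right side of (10) is $O(n^{7\delta-\epsilon/2})=o(1)$. Lemma 7(b) applies to $B$ by Proposition 8(d). This proves (a).

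*C) The same case, after the lifetime.* By (13), $\|\psi(t_*)\|\le n^{-1/2+5\delta}e^{t_*\rho(L)}$. Apply Proposition 11 at $t_1=(1+\epsilon)t_*$. By convexity, for all $t\ge t_1$,
$$\rho(L)+\delta\Delta\ \ge\ E_A(t)\ \ge\ \frac{\ln\|\psi(t_1)\|-\ln\|\psi(t_*)\|}{\epsilon t_*}\ \ge\ \rho(L)-\frac{22\delta}\epsilon\Delta. \tag{14}$$
Since $\Delta\le L$ and $L\ge1$, the statement on the cost follows from (5) and the choice of $\delta$.

Let $K=\rho(\beta)+\kappa$. By (14), $E_A\ge K$ on $[t_1,\infty)$, so $e^{tK}/\|\psi(t)\|$ is nonincreasing there. By Proposition 11 and (12), its value at $t_1$ is at most $n^{7\delta-\epsilon/2}$. Moreover $\|\mathbf 1(A>K)x\|=o_{\mathbb P}(1)$ by Proposition 6. Now (6) gives the statement on the overlap. ∎

### 5.4 Proofs of Theorem 1 and Corollary 4

We use Theorem 3, proved in Appendix D, and the identity
$$\mathbb P(L\le\ell)=\big(1-T(\ell\sqrt n)\big)^{n(n-1)/2}. \tag{15}$$

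*Proof of Theorem 1(a).* Assume (i), with any $\alpha$. Then (M) holds, and $L=o_{\mathbb P}(\ln n)$ by (15). Take $\delta=1/100$ and $\kappa=1$. On a bounded time interval, (11) gives $\|\psi-\varphi\|\le n^{-1/4}$ whp. Also $\|\varphi\|$ is bounded below and $\|A\|\le2n^\delta$. So (ii) follows from (5), (10) and Lemma 7(a) applied to $B$. Clearly (ii) implies (iii).

Now suppose that (i) fails. Then $T(s_k)\ge\eta s_k^{-4}\ln^4s_k$ for some $\eta>0$ and some sequence $s_k\to\infty$. Given $\tau>0$, put $c=2\beta/\tau$. Let $n_k$ be the largest $n$ with $c\sqrt n\ln n\le s_k$. Then $s_k\sim c\sqrt{n_k}\ln n_k$, and so
$$\liminf_k n_k^2\,T(s_k)\ge\frac{\eta}{16c^4}.$$
By (15), $\mathbb P(L\ge c\ln n)$ stays bounded away from zero along $n_k$. Since $\bar q(\tau)\ne0$ and $\bar h(\tau)$ is finite, Theorem 3 rules out both convergences in (iii). ∎

*Proof of Theorem 1(b).* If $s^4T(s)\to0$, then (M) holds and $L\to0$ in probability. Theorem 2 applies with $\tau_n=\infty$.

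Conversely, suppose that $q$ or $h$ converges uniformly. Then (M) holds by part (a). If $\limsup s^4T(s)>0$, the same use of (15) shows that $\mathbb P(L\ge\beta+3)$ is bounded away from zero along a subsequence. On this event $\tau_n<\infty$ and $\rho(L)-\rho(\beta)\ge L/(\beta+3)$.

As $\tau\to\infty$, we have $\bar h(\tau)\to1-\rho(\beta)/\beta$. Theorem 2(b) with small $\epsilon$ therefore contradicts uniform convergence of the cost. If $\lambda>1$, then $|\bar q(\tau)|\to\sqrt{1-1/\lambda}>0$, so it also contradicts uniform convergence of the overlap. ∎

*Proof of Corollary 4.* Condition (M) holds in both cases. In case (a), (15) gives $\mathbb P(L\le y\ln n)\to\exp(-c/(32y^4))$. Hence $\tau_n=(1+o_{\mathbb P}(1))\beta\ln n/(2L)$ converges in law to $\mathcal T$. In case (b), $\mathbb P(L\le y)\to\exp(-c/(2y^4))$, and $\tau_n=\infty$ exactly when $L\le\beta$. The limit laws have no atoms, so both claims follow from Theorem 2 by letting its parameter $\epsilon$ tend to zero. ∎

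## 6 Conclusion and future work

For i.i.d. noise of finite variance, the range of validity of the Bodin–Macris formulas is characterized by two tail conditions, one for fixed times and one for all times. The conditions differ by a factor $\ln^4s$, because a localized mode must grow by a factor $\sqrt n$ before it affects the estimator.

Theorem 2 leaves out the window $L\approx\max(1,\sqrt\lambda)$, where the two growth rates nearly coincide. We have also not treated initial overlaps that vanish with $n$, rates of convergence, or the shape of the collapse near $\tau_n$.

## Appendix A: Proof of Proposition 6

By (8), the continuity theorem for Stieltjes transforms and polarization, it suffices to show that
$$\langle a,(z-H)^{-1}b\rangle-g(z)\langle a,b\rangle\to0\quad\text{in probability} \tag{16}$$
for deterministic unit vectors $a,b$ and fixed $z\notin\mathbb R$. For bounded i.i.d. entries, (16) is a special case of [BEKYY, Theorem 2.12]. Statements of this kind under weak moment assumptions are known [BP]. We include a short reduction to the bounded case.

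The diagonal has norm $o_{\mathbb P}(1)$, so we may take it to be zero. We may also assume that $\zeta$ is unbounded. Define $H^K$ by replacing each $\xi_{ij}$ with $|\xi_{ij}|>K$ by $\mathbb E[\zeta\mid|\zeta|>K]$. The new entries are bounded and centered, and their variance $\sigma_K^2$ tends to $1$ as $K\to\infty$.

Condition on the replaced positions and on all the other entries. Then $D=H-H^K$ has independent centered entries, up to symmetry. By Hoeffding's inequality, whp every row has at most $2nT(K)$ replaced positions. In that case, for $y=(z-H^K)^{-1}b$, the conditional expectation of $\|Dy\|^2$ is at most
$$2\,\mathbb E[\zeta^2;|\zeta|>K]\,|\operatorname{Im}z|^{-2}.$$
By the resolvent identity, replacing $H$ by $H^K$ changes (16) by at most $\|Dy\|/|\operatorname{Im}z|$. Apply the bounded case to $H^K/\sigma_K$ and let $K\to\infty$. ∎

## Appendix B: Proof of Proposition 8

By (M), the probability $p_n$ that a given pair is large satisfies $p_n\le n^{-2+4\delta+o(1)}$. Given the set of large pairs, the entries remain independent. The off-diagonal entries at the other pairs have the law of $\zeta$ conditioned on $|\zeta|\le n^{1/2-\delta}$. Let $\zeta'$ have this law. For large $n$, (M) gives
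$$|\mathbb E\zeta'|\le n^{-1},\qquad|\operatorname{Var}\zeta'-1|\le n^{-1/2},\qquad\mathbb E\zeta'^4\le n^\delta. \tag{17}$$

*(a)* The probability that two large pairs meet is at most $n^3p_n^2\to0$. We have $\mathbb P(i\in I)\le np_n$, so Markov's inequality bounds $|I|$ and $\|x_I\|^2+\|u_I\|^2$. The bound on $L$ follows from $n^2T(n^{1/2+\delta})\to0$.

Given the set of large pairs, the matrix $S-S_0-\beta x_Ix_I^T$ has expected squared Frobenius norm at most $C|I|^2/n$. This gives the bound on $\|S-S_0\|$.

*(b)* Write $X=X_0+X_1$ with $X_1=\mathbb E[X\mid\mathcal G]$. Given $\mathcal G$, the entries of $X_0$ are independent copies of $(\zeta'-\mathbb E\zeta')/\sqrt n$. On the event in (a),
$$\|X_1\|\le|\mathbb E\zeta'|\,|I|^{1/2}+\beta\|x_I\|\le Cn^{-1/2+5\delta/2}.$$
Also $\mathbb E[\|X_0^Ty\|^2\mid\mathcal G]\le2|I|\,\|y\|^2/n$. This proves (b).

*(c)* The conditional mean of $X_0^TFX_0$ is the scalar matrix $(\operatorname{Var}\zeta')\,n^{-1}\operatorname{Tr}F$. Each entry has conditional variance at most
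$$Cn^{-2}\,\mathbb E\zeta'^4\,\operatorname{Tr}F^2\le Cn^{\delta-1}.$$
The fluctuation therefore has Frobenius norm $O_{\mathbb P}(n^{-1/2+11\delta/2})$. Taking $F=1$ shows that $\|X_0\|\le2$ whp. The bound on $X_1$ and (17) then give (c).

*(d)* We use the following consequence of [V, Theorem 1.4]. Consider a symmetric matrix of size at most $n$, with independent centered entries of variance at most $(1+o(1))/n$ and modulus at most $2n^{-\delta}$. Its norm is at most $2+o_{\mathbb P}(1)$.

Given the set of large pairs, this applies to $W$ after subtracting its diagonal and its mean, both of norm $o_{\mathbb P}(1)$. Interlacing gives $\Lambda_2(B)\le\|W\|$.

For $z\notin\mathbb R$ and $y=(z-B)^{-1}u'$, we have $(z-A)(y,0)=(u',-X^Ty)$. By (a) and (b),
$$\|(z-A)^{-1}u-(y,0)\|\le\frac{\|u_I\|+\|X^Ty\|}{|\operatorname{Im}z|}=o_{\mathbb P}(1).$$
The same holds with $x$ in place of $u$. So admissibility passes from $A$ to $B$.

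The case $\beta=0$ of this argument shows that the spectral measure of $W$ in $x'$ tends to $\mu_{\rm sc}$. For real $z>\rho(\beta)$, it follows that
$$\beta\langle x',(z-W)^{-1}x'\rangle\to\beta g(z)<1.$$
Hence $z-B$ is positive definite whp, which bounds $\Lambda_1(B)$.

By Wigner's theorem and interlacing, the empirical spectral measure of $B$ tends to $\mu_{\rm sc}$. Thus $g_n(z)\to g(z)$ for each $z>\rho(\beta)$. These functions decrease to zero and $g$ is continuous, so the convergence is uniform on $[\rho(\beta)+\kappa,\infty)$. ∎

## Appendix C: Proof of Lemma 10

For a real random variable $U$, let $\mathcal L(U,r)=\sup_s\mathbb P(|U-s|\le r)$. The Kolmogorov–Rogozin inequality [R] states that, for independent $U_l$ and $0<r_l\le r$,
$$\mathcal L\Big(\sum_lU_l,\ r\Big)\le Cr\Big(\sum_lr_l^2\big(1-\mathcal L(U_l,r_l)\big)\Big)^{-1/2}, \tag{18}$$
with $C$ universal. Put $y=(z-B)^{-1}u'$ and $r=n^{-3\delta}$, and fix an integer $k$.

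*A) A lower bound on sparse vectors.* For $J\subset I^c$, let $J'=I^c\setminus J$ and $V_J=\operatorname{span}(x_{J'},u_{J'})$. We claim that whp
$$\operatorname{dist}(W_{J'J}w,\ V_J)\ge\tfrac12\|w\|\quad\text{for all }|J|\le k\text{ and }w\in\mathbb R^J. \tag{19}$$

Condition on the set of large pairs, with $|I|\le n^{5\delta}$, and fix $J$. Let $c_l$, $l\in J$, be the columns of $W_{J'J}$. Let $f$ range over a fixed orthonormal basis of $V_J$.

Each of $\langle c_l,c_{l'}\rangle$ and $\langle c_l,f\rangle$ is a sum of independent terms bounded by $n^{-\delta}$. By (17), the variances are $O(n^{\delta-1})$, and the means are $\mathbf 1(l=l')+o(1)$ and $o(1)$ respectively. By Bernstein's inequality, any fixed deviation has probability at most $2\exp(-n^\delta/C)$.

We take a union bound over the $O(n^k)$ sets $J$. Whp, for each of them, the projections of the $c_l$ onto $V_J^\perp$ have a Gram matrix within $3/4$ of the identity. This proves (19).

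*B) The vector $y$ is not nearly sparse.* We claim that whp
$$\sum_l\min(y_l^2,r^2)>kr^2. \tag{20}$$
Otherwise $J=\{l:|y_l|>r\}$ has at most $k$ elements, and $\|y_{J'}\|\le\sqrt k\,r$. The rows in $J'$ of the equation $(z-B)y=u'$ say that
$$W_{J'J}y_J-(z-W_{J'J'})y_{J'}\in V_J .$$
By (19), $\|y_J\|\le Cn^\delta\|y_{J'}\|$. Therefore
$$\|u'\|\le\|z-B\|\,\|y\|\le C\sqrt k\,n^{2\delta}r\to0.$$
This contradicts $\|u'\|\to1$.

*C) Anti-concentration.* The event (20) is $\mathcal G$-measurable. Condition on $\mathcal G$ and on column $j$ of $X$. The quantity in the lemma is then a constant plus
$$(2n)^{-1/2}\sum_{l\notin I}y_l\,\xi_{li},$$
where the $\xi_{li}$ are independent copies of $\zeta'$.

Since $\zeta$ is not constant, there is $c_0\in(0,1)$ with $\mathcal L(\zeta',c_0)\le1-c_0$ for all large $n$. Apply (18) to the terms with $y_l\neq0$, taking $r_l=c_0\min(|y_l|,r)$. On the event (20), the quantity in the lemma has modulus at most $r/\sqrt{2n}$ with conditional probability at most $Cc_0^{-3/2}k^{-1/2}$. Since $k$ is arbitrary and $r/\sqrt{2n}\ge n^{-1/2-4\delta}$ for large $n$, the lemma follows. ∎

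## Appendix D: Proof of Theorem 3

Without (M), the large entries may be numerous and may share rows. We therefore delete a few random rows instead of the rows with large entries. We show that, unless $\psi$ grows, the deleted rows must satisfy an unlikely quadratic relation.

**Lemma 12.** *There is $c_1>0$, depending only on the law of $\zeta$, with the following property. If $P$ is a multilinear polynomial of degree at most two in independent copies $\zeta_l$ of $\zeta$, and $\operatorname{Var}P\ge1/2$, then $\mathcal L(P,c_1)\le1-c_1$.*

*Proof.* The variables $\eta_l=\mathbb E[\zeta_l\mid\mathbf 1(\zeta_l>0)]$ are centered and two-valued, with variance $\sigma^2\in(0,1]$. By hypercontractivity [O, Chapter 10], polynomials of degree at most two in the $\eta_l$ satisfy $\|\cdot\|_4\le C\|\cdot\|_2$. By Hölder's inequality they also satisfy $\|\cdot\|_2\le C\|\cdot\|_1$.

For any real $s$, Jensen's inequality and the orthogonality of monomials give
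$$\|P(\zeta)-s\|_1\ge\|P(\eta)-s\|_1\ge C^{-1}\|P(\eta)-s\|_2\ge C^{-1}\sigma^2\|P(\zeta)-s\|_2 .$$
Since $\|P(\zeta)-s\|_2^2\ge1/2$, the Paley–Zygmund inequality for $|P(\zeta)-s|$ gives the claim. ∎

Let $t_0=\tau_0/\beta$, and choose $\gamma\in(0,1)$ with $\gamma ct_0>1$. We will show that, for every fixed $R$, the event
$$\Omega=\{L\ge c\ln n,\ \|\psi(t_0)\|\le R\}$$
has probability tending to zero.

This implies the theorem. Indeed, if $\|\psi(t_0)\|>R$, then by convexity, for all $t\ge t_0$,
$$E_A(t)\ge\frac{\ln R}{t_0},\qquad\|\psi(t)\|\ge R^{t/t_0}.$$
We then take $R$ large and use (5), Proposition 6, and (6) with $K=\rho(\beta)+1$.

In steps A to C, all estimates are understood on $\Omega$.

*A) Deleting random rows.* Put $Z=\Lambda_1(A)$. Testing on the two coordinates of the largest entry gives
$$Z\ge\Lambda_1(H)\ge L-\max_i|H_{ii}|\ge c\ln n-1\quad\text{whp}.$$
With $\Pi=\mathbf 1(A\le\gamma Z)$, it follows that whp
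$$Z^2\|(1-\Pi)u\|\le RZ^2e^{-\gamma t_0Z}=o(1/n). \tag{21}$$

Fix an integer $m$. Let $J$ be a uniformly random set of $m$ indices, independent of $\xi$. Every vector $w$ that depends only on $\xi$ satisfies
$$\|w_J\|=O_{\mathbb P}(\|w\|/\sqrt n). \tag{22}$$

Let $z$ and $v$ be the top eigenvalue and a top unit eigenvector of the minor of $A$ on $J^c$. Extend $v$ by zero on $J$. Both are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $J$ and this minor.

If $V$ is a top unit eigenvector of $A$, then
$$\langle V-V_J,(Z-A)(V-V_J)\rangle=\langle V_J,(Z-A)V_J\rangle\le(Z+\|A_{JJ}\|)\|V_J\|^2 .$$
Since $\|A_{JJ}\|=O_{\mathbb P}(1)$, the variational principle and (22) give
$$0\le Z-z=O_{\mathbb P}(Z/n). \tag{23}$$

*B) A resolvent expansion.* Let $y=(z-A)^{-1}\Pi u$, with the inverse taken on the range of $\Pi$. Then
$$z^2y=z\Pi u+A\Pi u+w(z),\qquad w(z)=A^2(z-A)^{-1}\Pi u .$$

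Let $\mu_n$ be the spectral measure of $A$ in $u$. By Proposition 6, $\mathbb E\mu_n\to\mu$ weakly. The second moments converge as well, because
$$\mathbb E\|Au\|^2\to1+\alpha^2\beta^2=\|\bar A\bar u\|^2 .$$
Hence $s^2$ is uniformly integrable under the measures $\mathbb E\mu_n$.

For $s\le\gamma Z$ we have $|s|/(Z-s)\le C\min(1,|s|/Z)$. Therefore whp
$$\|w(Z)\|^2\le C\int s^2\min\big(1,s^2/\ln^2n\big)\,\mu_n(ds)=o_{\mathbb P}(1).$$
The resolvent identity and (23) give
$$\|w(z)-w(Z)\|\le C\,\frac{Z-z}Z\,\|Au\|=O_{\mathbb P}(1/n).$$
The vector $w(Z)$ does not depend on $J$. So (21) and (22) yield
$$z^2y_k=zu_k+(Au)_k+o_{\mathbb P}(n^{-1/2}),\qquad k\in J. \tag{24}$$

*C) The quadratic relation.* The vector $(A-z)v$ is supported on $J$, so
$$\langle v,\Pi u\rangle=\langle(z-A)v,y\rangle=-\sum_{k\in J}(Av)_k\,y_k. \tag{25}$$
Define the $\mathcal F$-measurable numbers
$$a_k=\beta\sqrt n\,x_k\langle x,v\rangle,\qquad b_k=\sqrt n\,(zu_k+\alpha\beta x_k).$$
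From now on, sums over $l$ and $l'$ run over $J^c$. By (22), for $k\in J$,
$$\sqrt n\,(Av)_k=a_k+\sum_l\xi_{kl}v_l=O_{\mathbb P}(1),$$
$$\sqrt n\,\big(zu_k+(Au)_k\big)=b_k+\sum_l\xi_{kl}u_l+o_{\mathbb P}(1).$$
Multiply (25) by $nz^2$ and use (21) and (24). This gives
$$nz^2\langle v,u\rangle+\sum_{k\in J}\Big(a_k+\sum_l\xi_{kl}v_l\Big)\Big(b_k+\sum_l\xi_{kl}u_l\Big)=o_{\mathbb P}(1). \tag{26}$$

*D) The relation is unlikely.* Let $\omega=\sum_lu_l^2v_l^2$. For $l\notin J$ we have $z|v_l|\le\|Ae_l\|$, and $\mathbb E\|Ae_i\|^2\le C$ for every $i$. Thus $\omega=O_{\mathbb P}(\ln^{-2}n)$ on $\Omega$. It follows that the $\mathcal F$-measurable event
$$\Gamma=\{\omega\le1/\ln n,\ \|u_J\|^2\le1/4\}$$
holds whp on $\Omega$.

The $k$-th product in (26) is the sum of an $\mathcal F$-measurable term, the term $\sum_lu_lv_l(\xi_{kl}^2-1)$, and
$$P_k=\sum_{l<l'}(v_lu_{l'}+v_{l'}u_l)\,\xi_{kl}\xi_{kl'}+\sum_l(b_kv_l+a_ku_l)\,\xi_{kl}.$$
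Since $\sum_l|u_lv_l|\le1$, truncation at any level $K$ shows that the second term has conditional $L^1$ norm at most
$$K^2\sqrt\omega+2\,\mathbb E[\zeta^2;|\zeta|>K].$$
This term is therefore $o_{\mathbb P}(1)$ on $\Gamma$.

Given $\mathcal F$, the $P_k$ are independent multilinear polynomials in independent copies of $\zeta$. On $\Gamma$, for large $n$, their conditional variances are at least
$$\sum_{l<l'}(v_lu_{l'}+v_{l'}u_l)^2=1-\|u_J\|^2+\langle u,v\rangle^2-2\omega\ge\tfrac12 .$$

By (26), whp on $\Omega$ the sum $\sum_{k\in J}P_k$ lies within $c_1$ of an $\mathcal F$-measurable number. By Lemma 12 and (18), on $\Gamma$ this has conditional probability at most $C(c_1m)^{-1/2}$. Hence
$$\limsup_{n\to\infty}\mathbb P(\Omega)\le C(c_1m)^{-1/2}.$$
Since $m$ is arbitrary, $\mathbb P(\Omega)\to0$. ∎
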